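# On the complexity of proportionality-based algorithms for strongly convex problems with polyhedral constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-phase gradient projection methods decide when to leave a face of a polyhedron by comparing the chopped gradient $\beta(x)$ with the free gradient $\varphi(x)$. For an $L$-smooth, strongly convex objective with condition number $\kappa$, we show that $\|\beta(x)\|>\kappa^{1/2}\|\varphi(x)\|$ bounds the error at $x$ by a quantity that depends only on the face containing $x$, and that the values of this quantity cluster around few scales. Neither nondegeneracy nor a constraint qualification is needed.

We apply this to the algorithm of di Serafino, Hager, Toraldo and Viola, with Armijo steplengths no smaller than a fixed multiple of $1/L$. Suppose that its proportionality constant is at least $\kappa^{1/2}$, or that each minimization phase opens with an exact step. Then the whole run contains
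$$O\big(\kappa\min\{\,n\log(2n\kappa\chi),\ n^{m+1}\log(2n\kappa)\,\}\big)$$
gradient projection steps, where $\chi$ is the circuit imbalance of the $m\times n$ constraint matrix. For quadratic programs, with suitable direct or conjugate gradient steps on the faces, the run ends at the exact solution. For the steplength $1/L$, examples attain the first bound up to a factor $O(\log^2(\kappa\log\chi))$ and show that exponential growth in $m$ can occur even when $\kappa=2$.

**Keywords** Polyhedral constraints · Gradient projection · Proportionality · Finite termination · Circuit imbalance

**Mathematics Subject Classification** 65K05 · 90C20 · 90C25 · 90C60

## 1 Introduction

This paper deals with the problem
$$\min f(x)\quad\text{subject to}\quad x\in\Omega:=\{x\in\mathbb R^n: Ax=b,\ l\le x\le u\}.\tag{1}$$
Here $A\in\mathbb R^{m\times n}$ has rank $m<n$, the bounds may be infinite, and $\Omega\neq\emptyset$. The function $f$ is smooth and strongly convex on $\{x:Ax=b\}$, with condition number $\kappa$. A classical approach to (1) alternates a gradient projection (GP) phase, which selects a face of $\Omega$, with a subspace minimization (SM) phase, which explores that face [4, 16]. Every GP step requires a projection onto $\Omega$, so it is important to know how many such steps are taken.

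The answer depends on the rule for leaving a face. For box-constrained quadratic programs, Friedlander and Martínez [11] and Dostál [9] compared the free and the chopped gradient; see also [10]. The comparison was extended to one equality constraint in [7], and to general polyhedra by di Serafino, Hager, Toraldo and Viola [6]. Theorem 3 of [6] concerns strictly convex quadratic programs satisfying the linear independence constraint qualification (LICQ) at the solution. It states that if
$$\|\beta(x)\|_\infty>\kappa^{1/2}\|\varphi(x)\|,$$
then the minimizer over the affine hull of the face of $x$ does not solve (1). Finite termination of their algorithm PSAQP on degenerate problems follows [6, Theorem 5], but no bound on the number of steps is given. For nonlinear objectives, Hager and Zhang [14] proved that a related method eventually performs only its second phase, under nondegeneracy or under LICQ and a strong second-order condition. That result is also asymptotic.

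Explicit identification times for first-order methods appear in [18] and, without strict complementarity, in [8]. They depend on the starting point, and they grow without bound as a nonzero multiplier or slack at the solution tends to zero. Bounds free of such quantities are known for special algorithms in the style of Tardos [21], both for strictly convex quadratic programs with integer matrices [13] and for separable ones with an integer constraint matrix [5].

The closest result for a two-phase method is due to Fujishige, Kitahara and Végh [12]. For nonnegative least squares with exact minimization on faces, they bound the number of cycles by a polynomial in the dimensions, the norm of the data matrix and an associated circuit imbalance. They allow singular Hessians, which we do not. Their bound does not cover equality constraints, upper bounds, nonquadratic objectives or inexact minimization.

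Here we prove a quantitative form of [6, Theorem 3] that holds for nonquadratic functions and without LICQ. It shows that the proportionality test alone limits the total number of GP steps, provided that the SM steps stay in the current face and do not increase $f$. With safeguarded steplengths and the threshold of [6], the total is $O(n\kappa\log(2n\kappa\chi))$. It is also $O(n^{m+1}\kappa\log(2n\kappa))$, whatever the entries of $A$. Both bounds are independent of $b$, $l$, $u$, the starting point and the degeneracy of the solution. We also show that the first bound is nearly attained.

The strategy of proving that an algorithm can be slow only near a few scales comes from linear programming [21–23] and is also used in [12]. What we add is its connection with proportionality, the count of the scales that does not depend on $A$, and the lower bound.

Section 2 defines the defect of a face and locates its values. Section 3 relates the defect to the free and the chopped gradient. Section 4 contains the complexity bounds and Section 5 the worst-case examples. Section 6 collects some final comments.

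### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $P_S$ for the projection onto a closed convex set $S$, and $N(A)$ for the null space of $A$. Logarithms are natural. We set $g(x):=P_{N(A)}\nabla f(x)$; using $g$ in place of $\nabla f$ changes none of the projections below. For a closed convex cone $K$,
$$\|P_K(v)\|=\max\{v^Th: h\in K,\ \|h\|\le1\}.\tag{2}$$

**Definition 1** For $x\in\Omega$, let $\mathcal A(x):=\{i:x_i=l_i\text{ or }x_i=u_i\}$ and
$$
\begin{aligned}
E_0(x)&:=\{v\in N(A):v_i=0\ \ \forall i\in\mathcal A(x)\},\qquad E(x):=x+E_0(x),\qquad F(x):=\Omega\cap E(x),\\
T(x)&:=\{v\in N(A):v_i\ge0\text{ if }x_i=l_i,\ \ v_i\le0\text{ if }x_i=u_i\}.
\end{aligned}
$$

Thus $F(x)$ is the smallest face of $\Omega$ containing $x$. The tangent cone $T(x)$ contains $E_0(x)$ and $\Omega-x$. If $z\in F(x)$, then $F(z)\subseteq F(x)$ and $T(z)\subseteq T(x)$.

**Definition 2** A nonzero $h\in N(A)$ is *elementary* if its support is minimal under inclusion. The *circuit imbalance* $\chi$ of $A$ is the largest ratio $|h_j/h_i|$ between nonzero components of an elementary vector.

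One has $\chi=1$ for box constraints and for totally unimodular $A$. For integer $A$, $\chi$ is at most the largest absolute value of a subdeterminant (see [12]).

By [20], every $v\in N(A)$ has a *conformal decomposition* $v=\sum_kh^k$ into elementary vectors, with $h_i^kv_i>0$ whenever $h^k_i\ne0$. In particular, $|v_i|=\sum_k|h_i^k|$. If $v=x-z$ with $x,z\in\Omega$, then adding any subset of the $h^k$ to $z$ gives a point of $\Omega$.

## 2 Stationarity conditions and the defect of a face

The following assumption is in force throughout.

**Assumption 1** The function $f$ is differentiable, and there are $0<\mu\le L$ such that, whenever $Ax=Az=b$,
$$\frac\mu2\|z-x\|^2\le f(z)-f(x)-g(x)^T(z-x)\le\frac L2\|z-x\|^2 .$$
We set $\kappa:=L/\mu$.

For a quadratic program, $\kappa$ can be taken to be the condition number of the reduced Hessian, as in [6]. With $v=x-z$ and $w=g(x)-g(z)$, Assumption 1 gives the standard inequalities [17, Sect. 2.1]
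$$\|w\|\le L\|v\|,\qquad w^Tv\ge\mu\|v\|^2,\qquad w^Tv\ge\|w\|^2/L.\tag{3}$$

Let $x^*$ be the solution of (1), and put $f^*:=f(x^*)$ and $g^*:=g(x^*)$. We measure the error at $x\in\Omega$ by
$$\rho(x):=\sqrt{2(f(x)-f^*)/\mu}\ \ge\ \|x-x^*\|.$$
Since the constraints are linear, there is a multiplier vector $\lambda^*$ such that
$$g^*-\lambda^*\perp N(A),\qquad \lambda_i^*>0\Rightarrow x_i^*=l_i,\qquad\lambda_i^*<0\Rightarrow x_i^*=u_i.\tag{4}$$
It need not be unique, and we fix one.

**Definition 3** The *defect* of the face of $x\in\Omega$ is $\sigma(x):=\max\{\pi(x),\nu(x)\}$, where
$$\pi(x):=\operatorname{dist}(x^*,F(x)),\qquad \nu(x):=\|P_{T(x)}(-g^*)\|/L .$$

These numbers depend on $x$ only through $F(x)$, and they are used only in the analysis. By (2),
$$\|P_{E_0(x)}g^*\|\le L\nu(x).\tag{5}$$

**Lemma 1** *For $x\in\Omega$, $\sigma(x)=0$ if and only if $x^*$ is the minimizer of $f$ over $E(x)$.*

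**Proof** If $\sigma(x)=0$, then $x^*\in E(x)$, and $g^*\perp E_0(x)$ by (5). Conversely, suppose that $x^*$ is the minimizer over $E(x)$. Then $\pi(x)=0$ and $g^{*T}(x-x^*)=0$. Since $x^*$ minimizes $z\mapsto g^{*T}z$ over $\Omega$, so does $x$. Hence $g^{*T}h\ge0$ for all $h\in T(x)$, and $\nu(x)=0$. □

There may be exponentially many faces, but we shall see that their defects are clustered. We need a variant of a lemma of Goemans on subset sums (see [19]).

**Lemma 2** *Let $c\in\mathbb R^p$. The positive numbers of the form $|c^Ty|$, $y\in\{0,1\}^p$, can be covered by at most $3p$ intervals of the form $[t,2pt]$.*

**Proof** Put $M=2p$. Let $t_1$ be the smallest of these numbers, and let $t_{i+1}$ be the smallest one exceeding $Mt_i$, as long as it exists. The intervals $[t_i,Mt_i]$ form a cover.

Suppose that $t_1,\dots,t_{3p}$ exist, and write $t_i=c^Ty^i$ with $y^i\in\{0,\pm1\}^p$. Since $(M-1)\sum_{j<i}t_j<t_i$, the $M^{3p}$ sums $\sum_ik_it_i$ with integers $0\le k_i<M$ are distinct. So are the vectors $\sum_ik_iy^i$. Each component of these vectors takes at most $3pM$ values. Hence $M^{3p}\le(3pM)^p$, that is, $4p^2\le3p$, which is false. □

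**Theorem 1** *The positive values of $\sigma$ on $\Omega$ can be covered*

*(a) by at most $2n$ intervals of the form $[t,\,n^{3/2}\chi\,t]$, and also*

*(b) by at most $13n^{m+1}$ intervals of the form $[t,\,4n^2t]$.*

**Proof** It suffices to cover the positive values of $\pi$ and of $\nu$.

(a) Fix $x\in\Omega$, write $\mathcal A=\mathcal A(x)$, and decompose $x-x^*=\sum_kh^k$ conformally. With empty maxima equal to zero, put
$$\delta_1:=\max_{i\in\mathcal A}|x_i-x_i^*|,\qquad\delta_2:=\max\{|\lambda_i^*|:x_i\ne x_i^*\}.$$
Let $z$ be obtained by adding to $x^*$ those $h^k$ for which $h^k_{\mathcal A}\ne0$. Then $z\in\Omega$ and $z_{\mathcal A}=x_{\mathcal A}$, so $z\in F(x)$. Each added vector satisfies $\|h^k\|\le\sqrt n\,\chi\|h^k_{\mathcal A}\|_1$, and $\sum_k\|h^k_{\mathcal A}\|_1\le n\delta_1$. On the other hand, every point of $F(x)$ agrees with $x$ on $\mathcal A$. Therefore
$$\delta_1\le\pi(x)\le n^{3/2}\chi\,\delta_1.\tag{6}$$

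If $h\in T(x)$ and $x_i=x_i^*$, then $\lambda_i^*h_i\ge0$ by (4). Hence $-g^{*T}h=-\lambda^{*T}h\le\sqrt n\,\delta_2\|h\|$ for all $h\in T(x)$.

If $\delta_2>0$, let $i$ attain the maximum defining it, and choose $k$ with $h_i^k\ne0$. Then $-h^k\in T(x)$, because $x-h^k\in\Omega$. By conformality and (4), $\lambda_j^*h_j^k\ge0$ for every $j$. Thus $g^{*T}h^k\ge\delta_2|h_i^k|\ge\delta_2\|h^k\|/(\sqrt n\chi)$. Using (2), we obtain
$$\frac{\delta_2}{\sqrt n\,\chi}\le L\nu(x)\le\sqrt n\,\delta_2.\tag{7}$$

For each $i$, at most two of the numbers $x_i^*-l_i$, $u_i-x_i^*$ and $|\lambda_i^*|$ are positive. So $\delta_1$ and $\delta_2$ have at most $2n$ possible positive values in total, and (a) follows from (6) and (7).

(b) Suppose that $\nu(x)>0$. Take a unit vector $v\in T(x)$ with $-g^{*T}v=L\nu(x)$, and decompose it conformally. All the $h^k$ lie in $T(x)$, and $\sum_k\|h^k\|\le\|v\|_1\le\sqrt n$. Hence
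$$t:=\max_k\frac{-g^{*T}h^k}{L\|h^k\|}\quad\text{satisfies}\quad t\le\nu(x)\le\sqrt n\,t .$$
An elementary vector is determined up to a scalar by its support, which has at most $m+1$ elements. Thus $t$ takes at most $n^{m+1}$ values.

Now suppose that $\pi(x)>0$, and let $z=P_{F(x)}(x^*)$. Small moves from $z$ along $E_0(z)$ stay in $F(x)$. Hence $z-x^*\perp E_0(z)$ and $\pi(x)=\operatorname{dist}(x^*,E(z))$. Among the minimizers of $\|\cdot\|_1$ over $E(z)-x^*$, choose $v$ with minimal support. Then
$$\|v\|_\infty/\sqrt n\le\pi(x)\le\sqrt n\,\|v\|_\infty.\tag{8}$$

The columns of $A$ indexed by $\operatorname{supp}(v)\setminus\mathcal A(z)$ are linearly independent. Otherwise some nonzero $h\in E_0(z)$ would have its support in that of $v$. The function $t\mapsto\|v+th\|_1$ would then be affine, hence constant, until a component vanishes, contradicting the choice of $v$.

Extend these columns to a basis $A_{\mathcal B}$. Writing $A_i$ for the $i$th column, we have
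$$v_i\in\{0,\ l_i-x_i^*,\ u_i-x_i^*\}\quad(i\notin\mathcal B),\qquad v_{\mathcal B}=-\sum_{i\notin\mathcal B}A_{\mathcal B}^{-1}A_i\,v_i .$$
Let $c\in\mathbb R^{2n}$ list the numbers $l_i-x_i^*$ and $u_i-x_i^*$, with infinite ones replaced by zero. For $j\notin\mathcal B$, $v_j$ is a subset sum of the entries of $c$. For $j\in\mathcal B$, it is a subset sum of the entries of a vector in $\mathbb R^{2n}$ determined by $c$, $A$, $\mathcal B$ and $j$.

In all, at most $1+m\binom nm\le2n^m$ vectors occur. By Lemma 2, $\|v\|_\infty$ lies in one of at most $12n^{m+1}$ fixed intervals $[t,4nt]$. Together with (8), this proves (b). □

## 3 Error bounds from the free and the chopped gradient

The projected gradient of [4], and the free and the chopped gradient of [6], can be written as
$$\nabla_\Omega f(x)=P_{T(x)}(-g(x)),\qquad\varphi(x)=P_{E_0(x)}g(x),\qquad\beta(x)=-\nabla_\Omega f(x)-\varphi(x).$$
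The cone $T(x)$ is the orthogonal sum of $E_0(x)$ and $T(x)\cap E_0(x)^\perp$. This gives the orthogonality established in [6, Lemma 4], so that
$$\|\nabla_\Omega f(x)\|^2=\|\varphi(x)\|^2+\|\beta(x)\|^2.\tag{9}$$

The next theorem is the quantitative form of [6, Theorem 3].

**Theorem 2** *Every $x\in\Omega$ satisfies*
$$\|\nabla_\Omega f(x)\|\le\kappa^{1/2}\big(\|\varphi(x)\|+3L\sigma(x)\big).\tag{10}$$
*If $\|\beta(x)\|>\kappa^{1/2}\|\varphi(x)\|$, then*
$$0<\rho(x)\le12\,\kappa^{5/2}\sigma(x).\tag{11}$$

**Proof** We omit the argument $x$ and put $v=x-x^*$, $w=g(x)-g^*$ and $G=\|\nabla_\Omega f(x)\|$. By (5), $\|P_{E_0}w\|\le\|\varphi\|+L\nu$. Moreover, $\|v-P_{E_0}v\|=\operatorname{dist}(x^*,E(x))\le\pi$. The geometric mean of the last two inequalities in (3) gives the first step in
$$\kappa^{-1/2}\|w\|\,\|v\|\le w^Tv\le\|P_{E_0}w\|\,\|v\|+\|w\|\,\pi\le(\|\varphi\|+L\nu+L\pi)\|v\| .$$
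Thus $\|w\|\le\kappa^{1/2}(\|\varphi\|+2L\sigma)$, which is also true when $v=0$. Since $P_{T(x)}$ is nonexpansive, $G\le\|w\|+L\nu$, and (10) follows.

Let $\|\beta\|>\kappa^{1/2}\|\varphi\|$. Then $G>0$, so $x\ne x^*$. By (9),
$$\kappa^{1/2}\|\varphi\|\le\sqrt{\frac{\kappa}{\kappa+1}}\;G\le\Big(1-\frac1{4\kappa}\Big)G .$$
Inserting this in (10) yields $G\le12\kappa^{3/2}L\sigma$. Finally, $-v\in T(x)$, so (2) and strong convexity give
$$f(x)-f^*\le G\|v\|-\frac\mu2\|v\|^2\le \frac{G^2}{2\mu}.$$
Hence $\rho\le G/\mu\le12\kappa^{5/2}\sigma$. □

For $x\in\Omega$, we denote by $\bar x$ the minimizer of $f$ over $E(x)$, and we set $\hat x:=P_{F(x)}(\bar x)$.

**Remark 1** Theorem 3 of [6] follows from the mere positivity of $\sigma(x)$ in (11). Indeed, $\sigma(x)>0$ gives $\bar x\ne x^*$ by Lemma 1. If $\bar x\in\Omega$, then $\varphi(\bar x)=0$, and therefore $\beta(\bar x)\ne0$. That theorem thus holds for nonquadratic $f$, without LICQ, and with $\|\beta(x)\|$ in place of the smaller $\|\beta(x)\|_\infty$.

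One exact subspace step gives an estimate of the same kind, even when $\bar x$ is infeasible.

**Lemma 3** *For every $x\in\Omega$, $\rho(\hat x)\le4\kappa^{3/2}\sigma(x)$.*

**Proof** Write $\sigma=\sigma(x)$ and let $z=P_{F(x)}(x^*)$. We have $z-\bar x\in E_0(x)$ and $g(\bar x)\perp E_0(x)$. Hence (3) and (5) give
$$\mu\|z-\bar x\|^2\le g(z)^T(z-\bar x)\le L\big(\pi(x)+\nu(x)\big)\|z-\bar x\| .$$
It follows that $\|\hat x-z\|\le\|\bar x-z\|\le2\kappa\sigma$, and so $\|\hat x-x^*\|\le3\kappa\sigma$. Since $x^*-\hat x\in T(\hat x)\subseteq T(x)$,
$$f(\hat x)-f^*\le g^{*T}(\hat x-x^*)+\tfrac L2\|\hat x-x^*\|^2\le\big(3\kappa+\tfrac92\kappa^2\big)L\sigma^2 .$$
Therefore $\rho(\hat x)^2\le15\kappa^3\sigma^2$. □

## 4 Complexity of the proportionality-based algorithm

Algorithm 1 is PSAQP [6] with zero tolerance, written for a general objective and with the steplength safeguard made explicit. We abbreviate $f(x^k)$ and $g(x^k)$ to $f^k$ and $g^k$.

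---

**Algorithm 1**

Choose $x^0\in\Omega$, $\gamma\in(0,1]$, $\tau\in(0,\frac12]$, $\eta\in(0,1)$ and $\Gamma>0$. Repeat the following *cycle*, increasing $k$ after each step. Stop as soon as an iterate satisfies $\nabla_\Omega f(x^k)=0$.

*GP phase*, starting at an index $k_0$. Take steps $x^{k+1}=P_\Omega(x^k-\alpha^kg^k)$ with
$$\alpha^k\ge\gamma/L,\qquad f^{k+1}\le f^k+\tau\,(g^k)^T(x^{k+1}-x^k),\tag{12}$$
until $\mathcal A(x^{k+1})=\mathcal A(x^k)$, or until $k>k_0$ and $f^k-f^{k+1}\le\eta\max_{k_0\le j<k}(f^j-f^{j+1})$.

*SM phase.* Take steps to points $x^{k+1}\in F(x^k)$ with $f^{k+1}\le f^k$, until $\|\beta(x^{k+1})\|_\infty>\Gamma\|\varphi(x^{k+1})\|$.

---

Every $\alpha^k\le1/L$ satisfies the decrease condition in (12). So (12) holds for backtracking from a trial value of at least $\gamma/L$, with reduction factors of at least $\gamma$.

We call an SM step *exact* if $f^{k+1}\le f(\hat x^k)$. A monotone projected search along $\bar x^k-x^k$ is exact if it tries the unit step first and accepts it whenever $f$ does not increase.

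**Lemma 4** *Let $x^{k+1}$ be produced by a GP step, and let $q:=\tau\gamma/\kappa$. Then*

*(a) $f^k-f^{k+1}\ge q\,(f^k-f^*)$;*

*(b) $\sigma(z)\le3\rho(x^k)/\gamma$ for every $z\in F(x^{k+1})$ with $f(z)\le f^{k+1}$.*

**Proof** The point $x^{k+1}$ minimizes $(g^k)^T(z-x^k)+\|z-x^k\|^2/(2\alpha^k)$ over $z\in\Omega$. Compare it with $x^k+t(x^*-x^k)$, where $t=\gamma/\kappa$. Since $t/\alpha^k\le\mu$,
$$(g^k)^T(x^{k+1}-x^k)\le t\Big[(g^k)^T(x^*-x^k)+\frac\mu2\|x^*-x^k\|^2\Big]\le-t(f^k-f^*).$$
Together with (12), this proves (a).

For (b), note first that $\pi(z)\le\|z-x^*\|\le\rho(x^k)$. Next, let $h\in T(z)\subseteq T(x^{k+1})$ with $\|h\|\le1$. The optimality of $x^{k+1}$ gives $\big(g^k+(x^{k+1}-x^k)/\alpha^k\big)^Th\ge0$. Hence
$$-g^{*T}h\le\|g^k-g^*\|+\|x^{k+1}-x^k\|/\alpha^k\le L\rho(x^k)+2L\rho(x^k)/\gamma .$$
By (2), $\nu(z)\le3\rho(x^k)/\gamma$. □

We can now prove the main result. Put
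$$\Lambda:=\min\{\,n\log(2n\kappa\chi),\ \ n^{m+1}\log(2n\kappa)\,\}.$$

**Theorem 3** *Let Assumption 1 hold, together with one of the following conditions:*

*(i) $\Gamma\ge\kappa^{1/2}$;*

*(ii) the first step of every SM phase is exact, and $\Gamma>0$ is arbitrary.*

*Then Algorithm 1 takes at most $C\kappa\Lambda$ GP steps in its entire run, where $C$ depends only on $\gamma$, $\tau$ and $\eta$.*

**Proof** We first bound the length of a GP phase starting at $k_0$. Suppose that $k>k_0$ and that the step from $x^k$ is not the last of the phase. Lemma 4(a) and the stopping rule give
$$e^{-q(k-k_0)}(f^{k_0}-f^*)\ge f^k-f^{k+1}>\eta(f^{k_0}-f^{k_0+1})\ge\eta q(f^{k_0}-f^*).$$
So no GP phase has more than $N_0:=2+q^{-1}\log(1/(\eta q))$ steps.

Consider a cycle that is followed by another one. Let $x'$ be the point from which its last GP step is taken, and let $x''\ne x^*$ be its final point. With $K:=12\kappa^{5/2}/\gamma$, we claim that some $z\in\Omega$ satisfies
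$$0<\rho(x'')\le K\sigma(z),\qquad\sigma(z)\le K\rho(x').\tag{13}$$
In case (i), take $z=x''$. The test ending the SM phase gives $\|\beta(z)\|>\kappa^{1/2}\|\varphi(z)\|$, so Theorem 2 yields the first part of (13). In case (ii), let $z$ be the point at which the SM phase starts. Then $\rho(x'')\le\rho(\hat z)$, and Lemma 3 yields the first part. In both cases the second part follows from Lemma 4(b).

Cover the positive values of $\sigma$ by $N_1$ intervals $[t,\omega t]$, as in Theorem 1. Assign each cycle that has a successor to an interval containing its value $\sigma(z)$.

Fix one interval $[t,\omega t]$, and recall that $\rho$ never increases along the iterates. By (13), every GP step in a cycle assigned to this interval starts at a point with $\rho\ge t/K$. Also by (13), $\rho\le K\omega t$ from the end of the first such cycle onwards.

The first cycle assigned to the interval contains at most $N_0$ GP steps. The GP steps of the later ones all start with $\rho\in[t/K,K\omega t]$, and each multiplies $\rho^2$ by at most $e^{-q}$. Their number is therefore at most $1+2q^{-1}\log(K^2\omega)$.

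In particular, there are finitely many cycles. Summing over the intervals and adding the last cycle, we find that the number of GP steps is at most
$$(N_1+1)N_0+N_1\big(1+2q^{-1}\log(K^2\omega)\big).$$
By Theorem 1, we may take $(N_1,\omega)=(2n,\,n^{3/2}\chi)$ or $(N_1,\omega)=(13n^{m+1},\,4n^2)$. This proves the bound. □

**Remark 2** In case (i), no accuracy is required of the SM steps. The last SM phase may then be infinite, and convergence within it depends on the inner solver.

The proof also allows $\Gamma$ to vary between cycles. If $\kappa$ is unknown, one can start from $\Gamma=1$ and double it after each cycle. Only $O(\log 2\kappa)$ cycles then violate (i), and they add $O(\kappa\log^2 2\kappa)$ GP steps.

For quadratic $f$, consider the following two implementations of the SM phase.

- **Direct steps.** Set $x^{k+1}=\hat x^k$ if $f(\hat x^k)\le f^k$. Otherwise, take any point of $F(x^k)$ with a strictly larger active set and with $f^{k+1}\le f^k$. The last feasible point of the segment from $x^k$ to $\bar x^k$ is one such point.
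- **Conjugate gradient steps.** Each step is one conjugate gradient iteration in $E(x^k)$, truncated at the last feasible point if it would leave $\Omega$. The method is restarted at the beginning of the phase and whenever the active set grows.

**Theorem 4** *Let $f$ be quadratic, with Hessian positive definite on $N(A)$. Run Algorithm 1 either with direct steps and any $\Gamma>0$, or with conjugate gradient steps and $\Gamma\ge\kappa^{1/2}$. Then it stops at $x^*$ after at most $C\kappa\Lambda$ GP steps. Each SM phase has at most $n+1$ direct steps, or at most $n(n+1)$ conjugate gradient steps.*

**Proof** Direct steps are exact, so Theorem 3 applies in both cases. It remains to bound the SM phases. Once an SM step produces a point with $\varphi=0$, either the algorithm stops or the phase ends. Also, the active set can grow at most $n$ times in a phase.

If $\bar x^k\in\Omega$, a direct step goes to $\bar x^k$, where $\varphi=0$. If $\bar x^k\notin\Omega$, the step enlarges the active set. Indeed, if $\mathcal A(\hat x^k)=\mathcal A(x^k)$, then $\hat x^k-\bar x^k$ would both belong to $E_0(x^k)$ and be orthogonal to it, so $\bar x^k=\hat x^k$ would be feasible.

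With conjugate gradient steps, within $n$ steps of a restart either the active set grows or the minimizer over $E(x^k)$ is reached. □

Theorem 4 gives a quantitative counterpart of [6, Theorem 5] without LICQ. For the class studied in [7], where $m=1$, it gives $O(n^2\kappa\log(2n\kappa))$ GP steps, uniformly over all other data.

The factor $\kappa$ comes only from the rate in Lemma 4(a), and acceleration reduces it.

**Corollary 1** *Suppose that $\mu$ and $L$ are known. Replace each GP phase by $\lceil\sqrt{8\kappa}\,\rceil$ iterations of FISTA [2] with steplength $1/L$, followed by one GP step with the same steplength. Under the hypotheses of Theorem 3, the modified algorithm performs $O(\Lambda)$ cycles, and its GP phases use $O(\kappa^{1/2}\Lambda)$ projections onto $\Omega$ in total.*

**Proof** By [2, Theorem 4.4], applied in the affine space $\{x:Ax=b\}$, $j$ iterations from $x\in\Omega$ give a feasible point whose objective gap is at most
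$$\frac{2L\|x-x^*\|^2}{(j+1)^2}\le\frac{4\kappa\,(f(x)-f^*)}{(j+1)^2}.$$
Each cycle therefore multiplies $\rho^2$ by at most $1/2$. The proof of (13) is unchanged, with $\gamma=1$. Of the cycles assigned to $[t,\omega t]$, all but the first begin with $\rho\in[t/K,K\omega t]$. So each interval receives at most $2+2\log_2(K^2\omega)$ cycles. □

## 5 Worst-case examples

We now show that the product $n\kappa\log\chi$ in Theorem 3 is nearly attained. The examples use a polytope whose planar shadow has exponentially many vertices on a hyperbola. It is built with the reflection technique of Ben-Tal and Nemirovski [3] and of Kaibel and Pashkovich [15]. Polytopes with parabolic shadows were used for a different active-set lower bound in [1].

### 5.1 Construction of the problems

Fix integers $\kappa\ge2$, $J\ge1$ and $d\ge2$ such that
$$2^d\ge8\kappa\log(\kappa Jd).\tag{14}$$
This forces $d\ge5$. Let $I:=[1+\frac1{2\kappa},\,1+\frac1\kappa]$ and $s_0:=1$. For $i=1,\dots,d$, choose an integer multiple $s_i$ of $1/(2\kappa)$ with $s_i/s_{i-1}^2\in I$. This is possible because the admissible interval has length at least $1/(2\kappa)$. Define
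$$Z_i(\xi):=s_i\xi_i+\sum_{j<i}(s_i+s_j)\xi_j,\qquad \Xi:=\{\xi\in\mathbb R^d:\ \xi\ge0,\ Z_i(\xi)\le s_i-1\ \ \forall i\}.$$

**Lemma 5** *There are numbers $1=t_1<\dots<t_{2^d}=s_d$, with all ratios $t_{k+1}/t_k$ in $I$, such that the map*
$$\xi\mapsto\Big(1-\sum_i\xi_i,\ \ 1+\sum_is_i\xi_i\Big)$$
*sends $\Xi$ onto the convex hull of the points $(1/t_k,\,t_k)$.*

**Proof** We add one variable at a time, starting from the single point $(1,1)$. Assume the statement for $i-1$ variables, with image polygon $\Pi$. Let $(p,t)\in\Pi$ be the image of $(\xi_1,\dots,\xi_{i-1})$.

The constraints on $\xi_i$ read $0\le\xi_i\le p-t/s_i$. The upper limit is positive on $\Pi$, because $t^2\le s_{i-1}^2<s_i$ at its vertices. As $\xi_i$ runs through this range, the image moves along the segment from $(p,t)$ to $\mathcal R(p,t):=(t/s_i,\,s_ip)$.

The new image is convex, contains $\Pi$ and $\mathcal R\Pi$, and is contained in their convex hull. It therefore equals that hull. The linear map $\mathcal R$ sends the vertex with parameter $t$ to the point with parameter $s_i/t$. The new parameters run from $s_i/s_{i-1}$ to $s_i$, with the old consecutive ratios in reverse order. The ratio across the gap between the two groups is $s_i/s_{i-1}^2\in I$. □

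Put $s:=s_d$ and $R:=s-1$. Lemma 5 gives $(2^d-1)/(2\kappa+1)\le\log s\le2^d/\kappa$. With (14), it follows that
$$\frac{2^d}{3\kappa}\le\log s\le\frac{2^d}{\kappa},\qquad s\ge(\kappa Jd)^2,\qquad\log R\ge\frac{2^d}{4\kappa}.\tag{15}$$

For $w=(\xi,\zeta,r)\in\mathbb R^{2d+1}$, define
$$Y(w):=r+\sum_is_i\xi_i,\qquad S(w):=\sum_i\xi_i,\qquad Q:=\{w\ge0:\ \zeta_i=Z_i(\xi),\ \zeta_i\le s_i-1\ \ \forall i\}.$$
Let $B$ be the matrix of the $d+1$ homogeneous equations $\zeta_i=Z_i(\xi)$ and $Y(w)=y$, in the variables $(y,w)$. The matrix $2\kappa B$ is integral, with entries bounded in absolute value by $4\kappa s$. By Cramer's rule, every elementary vector of $N(B)$ is a multiple of an integer vector with entries bounded in absolute value by
$$D:=\big(4\kappa s(d+1)\big)^{d+1}.$$
Set $\varepsilon:=1/(JD)$ and
$$\psi(w):=\frac{Y(w)/s_1-S(w)}{8\kappa J}+\frac\kappa2\,\varepsilon^2\|w\|^2 .$$
Since $s_i\ge s_1$ for $i\ge1$, we have $\psi\ge0$ on $Q$.

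Our problem has the variable $x=(y,\varepsilon w^0,\dots,\varepsilon w^{J-1})$ and reads
$$
\begin{aligned}
\min\ \ &f(x):=\frac12y^2+\sum_{j=0}^{J-1}R^{2j}\,\psi(R^{-j}w^j)\\
\text{s.t.}\ \ &y\ge0,\qquad R^{-j}w^j\in Q,\quad Y(w^j)=y\qquad(0\le j<J).
\end{aligned}\tag{16}
$$
It has the form (1), with $n=J(2d+1)+1$ and $m=J(d+1)$. The powers of $R$ enter only the upper bounds and the linear part of $f$. The Hessian with respect to $x$ is $\operatorname{diag}(1,\kappa,\dots,\kappa)$, so Assumption 1 holds with $\mu=1$ and $L=\kappa$. The solution is $x^*=0$.

**Lemma 6** *The circuit imbalance of problem (16) satisfies $D\le\chi\le JD^3$.*

**Proof** In the unscaled variables, the null space consists of the vectors $h=(h_y,h^0,\dots,h^{J-1})$ with $(h_y,h^j)\in N(B)$ for all $j$. Let $h$ be elementary.

If $h_y=0$, then only one block $h^j$ is nonzero, and $(0,h^j)$ is elementary in $N(B)$.

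If $h_y\ne0$, then every $(h_y,h^j)$ is elementary in $N(B)$. To see this, suppose that a nonzero $(h_y',h')\in N(B)$ has strictly smaller support. If $h'_y=0$, pad $h'$ with zeros. If $h_y'\ne0$, rescale so that $h'_y=h_y$ and replace $h^j$ by $h'$. Either way we contradict the minimality of the support of $h$.

Thus all ratios of nonzero components are at most $D^2$, and the scaling by $\varepsilon$ gives $\chi\le D^2/\varepsilon=JD^3$. The vector in which $y$ and all the variables $r$ equal $1$, and all other variables vanish, is elementary. Hence $\chi\ge1/\varepsilon\ge D$. □

### 5.2 Behavior of the algorithm

For $t\ge0$, let $w(t)$ be the minimizer of $\psi$ over $\{w\in Q:Y(w)=t\}$.

**Lemma 7** *(a) For all $t\ge0$, $\psi(w(t))\le t^2/(2J)$.*

*(b) If $1\le t\le R$, then $w(t)$ belongs to a face of $Q$ on which $\frac{\kappa-1}{\kappa+1}\,t\le Y\le R$.*

**Proof** (a) If $t\le s_1-1$, take $\xi=(t/s_1,0,\dots,0)$, $\zeta_i=Z_i(\xi)$ and $r=0$. This point lies in $Q$, because $s_i\ge s_1^2$ for $i\ge2$. It satisfies $Y/s_1-S=0$ and $\|w\|^2\le5ds^2t^2$.

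If $t>s_1-1\ge1/(2\kappa)$, take $w=(0,0,t)$. Then $Y/s_1-S\le t\le2\kappa t^2$ and $\|w\|=t$.

In both cases $Y(w)=t$, and each of the two terms of $\psi$ is at most $t^2/(4J)$.

(b) We first show that $w(t)$ maximizes $S$ over $\{w\in Q:Y(w)=t\}$. If it did not, we could decompose conformally the displacement to a point with larger $S$. This would give an integer direction $h$, feasible at $w(t)$, with
$$Y(h)=0,\qquad S(h)\ge1,\qquad\|h\|_\infty\le D.$$
All components of $w(t)$ lie in $[0,s]$. Therefore
$$\nabla\psi(w(t))^Th\le-\frac1{8\kappa J}+\kappa\varepsilon^2(2d+1)sD<0,$$
because $D>8\kappa^2(2d+1)s$. This contradicts the optimality of $w(t)$.

By Lemma 5, the image of $Q$ under $(Y,S)$ is
$$\operatorname{conv}\{(t_k-1,\ 1-1/t_k):1\le k\le2^d\}+\mathbb R_+(1,0).$$
The listed points lie on the graph of an increasing, strictly concave function. Since $w(t)$ maximizes $S$ on its slice, its image lies on an edge joining two consecutive points, with $t_k-1\le t\le t_{k+1}-1$. The preimage of this edge is a face of $Q$. On that face,
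$$R\ \ge\ Y\ \ge\ t_k-1\ \ge\ \frac{\kappa(t+1)}{\kappa+1}-1\ \ge\ \frac{\kappa-1}{\kappa+1}\,t,$$
where the last inequality uses $t\ge1$. □

**Theorem 5** *Apply Algorithm 1 with $\alpha^k=1/L$ to problem (16), from any feasible point with $y=R^J$. Whatever $\Gamma$, $\eta$ and the SM steps are, at least $J2^d/48$ GP steps are needed to reach $x^*$. In particular:*

*(a) the number of GP steps needed is at least*
$$c\;\frac{n\kappa\log(2n\kappa\chi)}{\log^2(\kappa\log\chi)},$$
*where $c>0$ is an absolute constant;*

*(b) for every $m\ge7$, there is an instance with $n=2m$ and $\kappa=2$ that needs at least $2^m/96$ GP steps.*

**Proof** Consider a GP step from a point with first component $y$. Because of the form of the Hessian, its result $x^+$ minimizes
$$f(\tilde x)+\frac{\kappa-1}2(\tilde y-y)^2$$
over $\tilde x\in\Omega$, where $\tilde y$ is the first component of $\tilde x$. Hence the blocks of $x^+$ satisfy $R^{-j}w^j=w(R^{-j}y^+)$. Moreover, $y^+$ minimizes $\Psi(\tilde y)+\frac{\kappa-1}2(\tilde y-y)^2$ over $\tilde y\ge0$, where $\Psi(\tilde y)$ is the least value of $f$ among feasible points with first component $\tilde y$.

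The function $\Psi$ is convex, and $0\le\Psi(\tilde y)\le\tilde y^2$ by Lemma 7(a). So $\Psi$ is nondecreasing. Its right derivative vanishes at zero and satisfies $\Psi'_+(\tilde y)\le\Psi(2\tilde y)/\tilde y\le4\tilde y$ for $\tilde y>0$. From the monotonicity of $\Psi$ and the condition $\Psi'_+(y^+)+(\kappa-1)(y^+-y)\ge0$, we get
$$\frac{\kappa-1}{\kappa+3}\,y\le y^+\le y.\tag{17}$$

If $1\le y^+\le R^J$, then $R^{-j}y^+\in[1,R]$ for some $0\le j<J$. The preimage in $\Omega$ of the face given by Lemma 7(b), under the linear map $x\mapsto R^{-j}w^j$, is a face containing $x^+$. It therefore contains $F(x^+)$. Until the next GP step, all iterates thus have their first component in $\big[\frac{\kappa-1}{\kappa+1}y^+,\ R^J\big]$.

Let
$$\theta:=\frac{(\kappa-1)^2}{(\kappa+1)(\kappa+3)},\qquad\text{so that}\qquad\log\frac1\theta\le\frac6{\kappa-1}\le\frac{12}\kappa .$$
The algorithm starts with a GP step. By (17) and induction on $i$, whenever $\theta^iR^J\ge1$, every iterate obtained with at most $i$ GP steps has its first component in $[\theta^iR^J,R^J]$. None of these iterates is $x^*=0$. By (15), the number of GP steps needed is at least
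$$\frac{J\log R}{\log(1/\theta)}\ge\frac{J2^d}{48}.$$

By (15) and Lemma 6, both $\log\chi$ and $\log(2n\kappa\chi)$ are $\Theta(d2^d/\kappa)$. Hence
$$n\kappa\log(2n\kappa\chi)=\Theta(Jd^22^d),\qquad d=\Theta(\log(\kappa\log\chi)),$$
which proves (a). For (b), take $J=1$, $\kappa=2$ and $d=m-1\ge6$, for which (14) holds. □

With direct steps, the algorithm does reach $x^*$ on these problems, by Theorem 4. So the first bound in Theorems 3 and 4 is attained up to a factor $O(\log^2(\kappa\log\chi))$.

## 6 Conclusions

For smooth strongly convex problems, a failure of the proportionality test with threshold $\kappa^{1/2}$ bounds the current error by the defect of the current face. Since the defects cluster around few scales, the number of safeguarded GP steps is bounded independently of the starting point, the right-hand side, the bounds and the degeneracy of the solution. For a fixed number of equality constraints, the bound is polynomial in $n$ and $\kappa$ and does not depend on the constraint matrix. For quadratic programs, it turns finite termination into an explicit iteration count.

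The bounds count steps, and not the arithmetic work inside a projection. The lower bound is proved only for the steplength $1/L$. We leave open whether spectral steplengths have a better worst case, and what the exact growth in $m$ is between the lower bound $2^m$ and the upper bound $n^{m+1}$.
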